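# Optimal solution of the norm equation in structured group-penalized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block update in group-penalized regression minimizes the sum of a quadratic, a convex positively homogeneous penalty and a Euclidean norm. Yu and Jin (2026) reduce this update to a monotone scalar equation, which they solve by bisection, with one strongly convex inner problem per trial. We strengthen their theorem and determine how many inner problems an update needs. We first prove sharp two-sided bounds on the scalar function, allowing cone constraints. We then add a rank-one correction to the inner problem. If the block Gram matrix has condition number $2\le\kappa\le1/\varepsilon$, a certified relative Karush–Kuhn–Tucker (KKT) error $\varepsilon$ is reached after $O\{\sqrt{\log\kappa}+\log\log(1/\varepsilon)\}$ inexact inner solves, uniformly over penalties and dimensions. For singular Gram matrices and general convex losses, the dependence on $\varepsilon$ is $O\{\sqrt{\log(1/\varepsilon)}\}$. We prove matching lower bounds for randomized methods that may solve arbitrary strongly convex inner problems. We also prove that every search confined to the original scalar family needs order $\log(1/\varepsilon)$ solves, even when $\kappa=2$.

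## 1 Introduction

Many regression estimators combine a Euclidean norm, which selects whole groups of coefficients (Yuan and Lin, 2006), with a second penalty that acts inside each group. Examples are the sparse-group lasso (Simon et al., 2013) and its fused version (Beer et al., 2019). Block coordinate descent fits these estimators one group at a time. With correlated predictors the block update has no closed form, and we ask how much work it requires.

Without a within-group penalty, the update reduces to an explicit equation in one variable (Puig et al., 2009; Foygel and Drton, 2010). Newton's method solves this equation at a quadratic rate (Yang and Hastie, 2024). It is a relative of the trust-region secular equation (Moré and Sorensen, 1983), for which Ye (1994) obtained doubly logarithmic complexity by combining bisection with Newton steps. These analyses use the explicit form of the equation. For the sparse-group lasso, Foygel and Drton (2010) recover that form by searching over sign patterns.

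Yu and Jin (2026, Theorem 1) avoid this search for every finite, nonnegative, convex, positively homogeneous penalty. They replace the Euclidean norm by a ridge term and show that the correct ridge parameter is the unique root of a continuous nondecreasing norm equation. They find the root by bisection and prove finite termination, without a uniform complexity bound. For a related scalar equation with a polyhedral penalty, Li, Sun and Yuan (2023) prove superlinear convergence of the secant method. That result is local and does not bound the number of solves uniformly over penalties.

We show that no search over the ridge parameter can uniformly improve on the order of bisection. A rank-one change of the inner problem does improve on it. The Euclidean norm has no curvature along rays, so we remove most of the ridge term in the estimated direction of the solution. Once the ridge parameter is known to $k$ binary digits, each corrected problem gains order $k$ digits of the direction. Thus $k$ bisections followed by $k$ corrections give order $k^2$ digits. If the Gram matrix is nonsingular, a superlinear phase follows.

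The corrected problem is a regularized proximal Newton step (Lee, Sun and Saunders, 2014), in which the group norm is treated as the smooth term. Its regularization is analogous to that of stabilized sequential quadratic programming (Wright, 1998). Our contribution is a global bound that is uniform over penalties, together with a proof that its order is optimal. The lower bounds use nested maxima of convex functions in the manner of Nemirovski and Yudin (1983). A doubly logarithmic lower bound for a different oracle, which returns second derivatives, appears in Arjevani, Shamir and Shiff (2019).

Below, $\|\cdot\|$ is the Euclidean norm, $\|b\|_A^2=b^\top Ab$, and $A^+$ is the Moore–Penrose inverse. The direction of a nonzero vector $b$ is $b/\|b\|$. The symbol $\partial$ denotes the convex subdifferential, and all logarithms are to base two.

## 2 Exact block updates and two-sided bounds

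### 2.1 The block problem and its inner problems

Consider a group with design $X_j\in\mathbb R^{n\times m}$ and partial residual $r_j$. With $M=X_j^\top X_j/n$ and $z=X_j^\top r_j/n$, its update minimizes

$$
\Phi(b)=g(b)+\tau\|b\|,\qquad g(b)=\tfrac12b^\top Mb-z^\top b+R(b). \tag{1}
$$

**Assumption 1.** The matrix $M\succeq0$ is nonzero, $z\in\operatorname{range}(M)$ and $\tau>0$. The function $R:\mathbb R^m\to[0,\infty]$ is closed and convex, with $R(0)=0$ and $R(tb)=tR(b)$ for $t>0$.

Yu and Jin (2026) require $R$ to be finite. Allowing infinite values also covers sign and order constraints. Let $\mu$ and $L$ be the smallest and largest eigenvalues of $M$, and put

$$
\kappa=L/\mu\in[1,\infty],\qquad d=\operatorname{dist}\{z,\partial R(0)\},\qquad V=z^\top M^+z .
$$

In the regression model, $V\le\|r_j\|^2/n$.

An *inner problem* is specified by a matrix $Q\succ0$ and a vector $\zeta$:

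$$
\min_b\ \tfrac12b^\top Qb-\zeta^\top b+R(b). \tag{2}
$$

For the sparse-group lasso, (2) is an ordinary lasso problem. Solving it *to residual $\delta$* means finding $b$ and $q\in\partial R(b)$ with $\|Qb-\zeta+q\|\le\delta$. By strong convexity, $b$ is then within $\delta/\lambda_{\min}(Q)$ of the minimizer.

The choice $(Q,\zeta)=(I,z)$ gives $\operatorname{prox}_R(z)$, which has norm $d$ by Moreau's decomposition. We call the choice $(M+aI,z)$, $a>0$, the *ridge problem* and denote its minimizer by $b(a)$. The norm equation is

$$
\psi(a):=a\|b(a)\|=\tau .
$$

We measure accuracy by the KKT error $\mathcal R(b)=\operatorname{dist}\{0,\partial\Phi(b)\}$, and call $b$ an *$\varepsilon$-update* if $\mathcal R(b)\le\varepsilon\tau$. At the origin, $\mathcal R(0)=\max(d-\tau,0)$. Elsewhere the KKT error controls the direction.

**Lemma 1.** *Let $g$ be any proper closed convex function. If $b_1,b_2\ne0$ have directions $u_1,u_2$, then*

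$$
\tau\|u_1-u_2\|^2\le2\{\mathcal R(b_1)+\mathcal R(b_2)\}.
$$

### 2.2 A quantitative form of the norm equation

**Theorem 1.** *Under Assumption 1, the following statements hold.*

(i) *The function $(a+\mu)\|b(a)\|$ is nondecreasing and $(a+L)\|b(a)\|$ is nonincreasing. Both tend to $d$ as $a\to\infty$. Hence*

$$
\frac{ad}{a+L}\le\psi(a)\le\frac{ad}{a+\mu}. \tag{3}
$$

(ii) *The function $\psi$ is continuous and satisfies $\psi(a)^2\le aV/4$. It is strictly increasing if $d>0$.*

(iii) *Problem (1) has a unique minimizer $\hat b$, which is zero exactly when $d\le\tau$.*

(iv) *If $d>\tau$, the norm equation has a unique root $a^*$, and $\hat b=b(a^*)$. Moreover,*

$$
\max\Big\{\frac{\mu\tau}{d-\tau},\frac{4\tau^2}{V}\Big\}\le a^*\le\frac{L\tau}{d-\tau}, \tag{4}
$$

$$
|\psi(a)-\tau|\le\frac{\tau L}{a+L}\,\Big|\frac a{a^*}-1\Big|\qquad(a>0). \tag{5}
$$

This contains Theorem 1 of Yu and Jin (2026). The first monotonicity statement follows from their direct argument, applied with strong convexity. The second needs a different argument, based on positive homogeneity. For $R=0$, (3) is the classical secular-equation bound, and each side is attained when $z$ is an eigenvector for the corresponding eigenvalue. The proofs of Lemma 1 and Theorem 1 are in Supplementary Section S1.

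## 3 Approximate block updates and the number of inner problems

### 3.1 An inner problem with a rank-one correction

Suppose that $\hat b\ne0$, and let $u^*$ be its direction. For $a>0$, a unit vector $u$ and $\sigma\in(0,1]$, define the *corrected problem*

$$
\min_b\ g(b)+\frac a2\|b\|^2-\frac{(1-\sigma)a}{2}\Big(u^\top b-\frac\tau a\Big)^2 . \tag{6}
$$

It is the inner problem with

$$
Q=M+a\{I-(1-\sigma)uu^\top\},\qquad \zeta=z-(1-\sigma)\tau u .
$$

At $\sigma=1$ it is the ridge problem. As $\sigma\downarrow0$, the terms added to $g$ become, up to a constant, the second-order expansion of $\tau\|b\|$ at $\tau u/a$.

For an approximate solution $(b,q)$, put $p=(z-Mb-q)/\tau$. Then $-\tau p\in\partial g(b)$, which gives the computable certificate

$$
\mathcal R(b)\le\tau\,\big\|p-b/\|b\|\big\|\qquad(b\ne0). \tag{7}
$$

**Lemma 2.** *Let $0<\eta\le1/32$ and $0<\sigma\le1$, and suppose that*

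$$
|a/a^*-1|\le\eta,\qquad\|u-u^*\|^2\le\sigma\eta. \tag{8}
$$

*If (6) is solved to residual $\tau\sigma\eta/4$, then $b$ and $p$ are nonzero, and*

$$
\big\|p/\|p\|-u^*\big\|^2\le16\sigma\eta^2,\qquad\big\|p-b/\|b\|\big\|\le8\eta\sqrt\sigma. \tag{9}
$$

*If $\mu>0$, then also*

$$
\Big|\frac{\tau}{a^*\|b\|}-1\Big|\le\frac85\,\eta\sqrt{\frac{\sigma a}{\mu}}. \tag{10}
$$

One solve therefore multiplies the bound on the squared direction error by $16\eta$. This needs no curvature of $g$ and no further improvement of $a$. The proof is in Supplementary Section S2.1.

### 3.2 A uniform bound on the number of inner problems

**Algorithm 1.** Given $\varepsilon\in(0,1/2]$, set

$$
\ell=\log\min\{4\kappa,\varepsilon^{-2}\},\qquad k=\lceil\sqrt\ell\,\rceil,\qquad\eta=2^{-k-4},\qquad\delta=\varepsilon^2\tau/16 .
$$

Solve every inner problem to residual $\delta$. After each solve in Steps 2–4, return $b$ at once if $\|p-b/\|b\|\|\le\varepsilon$.

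1. *Zero test.* Solve (2) with $(Q,\zeta)=(I,z)$, and let $\tilde d$ be the norm of the result. Return $0$ if $\tilde d\le(1+3\varepsilon/4)\tau$. Otherwise set
$$
a_{\rm L}=\max\Big\{\frac{\mu\tau}{\tilde d+\delta-\tau},\frac{4\tau^2}V\Big\},\qquad a_{\rm U}=\frac{L\tau}{\tilde d-\delta-\tau}.
$$

2. *Coarse bisection.* Solve the ridge problem at $a=\sqrt{a_{\rm L}a_{\rm U}}$. Replace $a_{\rm U}$ by $a$ if $a\|b\|>\tau$, and replace $a_{\rm L}$ by $a$ otherwise. Repeat until $a_{\rm U}/a_{\rm L}\le1+\eta/4$. With the last $a$ and $b$, set $u=b/\|b\|$, $\sigma=L/(a+L)$ and $\gamma=\mu/(a+L)$.

3. *Correction at fixed $a$.* While $\sigma>4\gamma\eta$, solve (6) and set $u\leftarrow p/\|p\|$ and $\sigma\leftarrow\max\{16\eta\sigma,4\gamma\eta\}$.

4. *Correction with updates of $a$.* Repeatedly solve (6) and set, in this order, $u\leftarrow p/\|p\|$, $a\leftarrow\tau/\|b\|$, $\eta\leftarrow4\eta^{3/2}$ and $\sigma\leftarrow4\gamma\eta$.

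Testing for acceptance before using the sign of an inexact trial is a device of Yu and Jin (2026).

**Theorem 2.** *Suppose Assumption 1 holds, and let $K=\min\{\kappa,\,1+LV/\tau^2\}$. Algorithm 1 returns an $\varepsilon$-update after at most*

$$
2\sqrt{\log\min\{4\kappa,\varepsilon^{-2}\}}+3\log\log(K/\varepsilon)+13 \tag{11}
$$

*inner problems.*

The bound does not involve $R$, the dimension or the margin $d-\tau$, and it is finite for singular $M$. A nonzero update comes with the subgradient in (7), so it can be used in the sweep-level KKT bound of Yu and Jin (2026, Theorem 3). The proof is in Supplementary Section S2.2.

Steps 2 and 3 need only convexity. They therefore apply to logistic losses and to penalties that are not homogeneous. In this setting, solving an inner problem means finding $b$ and $-\tau p\in\partial g(b)$ such that $-\tau p$ plus the gradient of the added quadratic has norm at most $\delta$.

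**Corollary 1.** *Let $g$ be proper, closed and convex. Suppose $g+\tau\|\cdot\|$ has a minimizer $\hat b\ne0$ with $\tau/\|\hat b\|$ in a known interval $[a_{\rm L},\Lambda a_{\rm L}]$, where $\Lambda\ge2$. Run Steps 2 and 3 with $\kappa=\infty$, setting $\sigma=1$ and $\gamma=0$ at the end of Step 2. They return an $\varepsilon$-update after at most $2\sqrt{2\log(1/\varepsilon)}+\log\log\Lambda+10$ inner problems.*

For the sparse-group lasso, Theorem 2 also yields the exact sign pattern. The method of Foygel and Drton (2010) may examine up to $3^m$ candidate patterns.

**Corollary 2.** *Let $R=\lambda_1\|\cdot\|_1$ and $M\succ0$. Suppose $\lambda_1$, $\tau^2$ and the entries of $M$ and $z$ are integers of absolute value at most $2^B$, where $B\ge1$. Then the support and signs of $\hat b$ can be determined from $2\sqrt{\log\kappa}+O\{\log(2mB)\}$ lasso problems.*

Rational data can be brought to this form by rescaling the objective. No strict complementarity is assumed. Both corollaries are proved in Supplementary Section S2.3.

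### 3.3 Matching lower bounds

Consider a method that is given $M$, $z$ and $\tau$, and learns about $R$ only through exact minimizers of inner problems. It may choose each pair $(Q,\zeta)$ adaptively and at random, and it may return any vector. Each answer $b$ also reveals the subgradient $\zeta-Qb$ and the value $R(b)$. The model includes proximal gradient methods, since the proximal map of $R+\tau\|\cdot\|$ is that of $R$ followed by group thresholding (Yu and Jin, 2026, Proposition 1).

Let $N(\kappa,\varepsilon)$ be the smallest budget of inner problems with which some such method returns an $\varepsilon$-update with probability at least $2/3$, for every problem that satisfies Assumption 1 and has condition number at most $\kappa$.

Define $N_{\rm ridge}(\kappa,\varepsilon)$ in the same way, but permit only $\zeta=z$ and $Q=\alpha_0I+\alpha_1M$ with $\alpha_0,\alpha_1\ge0$. This class contains the zero test and every scalar search for $a^*$, including searches that use the whole vectors $b(a)$.

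**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that, for all $\kappa\ge2$ and $\varepsilon\in(0,1/2]$,*

$$
N(\kappa,\varepsilon)\ge c_0\Big[\sqrt{\log\min\{\kappa,1/\varepsilon\}}+\log\log(1/\varepsilon)\Big]-C_0,
$$

$$
N_{\rm ridge}(\kappa,\varepsilon)\ge c_0\log(1/\varepsilon)-C_0 .
$$

*Both bounds hold already for $m\le3$ and finite polyhedral penalties.*

The proof is in Supplementary Section S3. By (5), continuing Step 2 with exact solves until $a_{\rm U}/a_{\rm L}\le1+\varepsilon$ gives an $\varepsilon$-update. Combining this observation with Theorems 2 and 3, we obtain

$$
\begin{aligned}
N(\kappa,\varepsilon)&=\Theta\Big[\sqrt{\log\min\{\kappa,1/\varepsilon\}}+\log\log(1/\varepsilon)\Big],\\
N_{\rm ridge}(\kappa,\varepsilon)&=\Theta\{\log(1/\varepsilon)\}.
\end{aligned} \tag{12}
$$

These orders hold, with absolute constants, for all sufficiently small $\varepsilon$ and all $\kappa\ge2$ with $\log\log\kappa\le\sqrt{\log(1/\varepsilon)}$. For fixed $\kappa$, the correction reduces the worst-case number of inner problems exponentially. Arbitrary choices of $(Q,\zeta)$ can save no more than a further constant factor.

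## 4 Discussion

The norm equation is needed only to obtain a coarse estimate of the ridge parameter. The remaining accuracy is reached with fewer solves by correcting the direction, and (12) shows that this division of work has optimal order.

Our results count inner problems in exact arithmetic, and we make no claim about running time. The corrected matrix has $m-1$ eigenvalues in $[\mu+a,L+a]$, but the remaining one may be as small as $\mu+\sigma a$, which can slow a first-order inner solver. The lower bounds do not apply to methods that exploit a formula for a particular penalty. Finally, we do not know whether the term $\log\log K$ in (11) is needed outside the range of (12).

---

# Supplementary material

Section S1 treats the exact block update. Section S2 analyses the corrected problem and Algorithm 1. Section S3 gives a general lower-bound argument and applies it to two families of penalties.

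## S1 Proofs for the exact block update

### S1.1 Proof of Lemma 1

We may assume that both KKT errors are finite. Take $s_i\in\partial\Phi(b_i)$ of minimal norm, so that $s_i-\tau u_i\in\partial g(b_i)$. We have

$$
(u_1-u_2)^\top(b_1-b_2)=\tfrac12(\|b_1\|+\|b_2\|)\|u_1-u_2\|^2 .
$$

Monotonicity of $\partial g$ therefore gives

$$
(s_1-s_2)^\top(b_1-b_2)\ge\tfrac\tau2(\|b_1\|+\|b_2\|)\|u_1-u_2\|^2. \tag{S1}
$$

The left side is at most $(\|s_1\|+\|s_2\|)(\|b_1\|+\|b_2\|)$, which proves the lemma. For $g$ as in (1), the term $\|b_1-b_2\|_M^2$ can be added to the right side of (S1). ∎

### S1.2 Proof of Theorem 1

By positive homogeneity, $q\in\partial R(b)$ exactly when $q\in\partial R(0)$ and $q^\top b=R(b)$. Since $z-(M+aI)b(a)\in\partial R\{b(a)\}$, it follows that

$$
a\|b(a)\|^2=z^\top b(a)-\|b(a)\|_M^2-R\{b(a)\}\le V/4. \tag{S2}
$$

This gives $\psi(a)^2\le aV/4$. Also, $b(a)=0$ exactly when $d=0$. Parts (i) and (ii) are trivial in that case, so we assume $d>0$ in proving them.

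*Part (i).* Fix $a_1<a_2$. Write $b_i=b(a_i)$, $r_i=\|b_i\|$ and $\alpha_i=a_i+\mu$. Since $-a_ib_i\in\partial g(b_i)$, strong monotonicity gives $(\alpha_1b_1-\alpha_2b_2)^\top(b_1-b_2)\le0$. By Cauchy–Schwarz,

$$
(\alpha_1r_1-\alpha_2r_2)(r_1-r_2)\le0. \tag{S3}
$$

Both factors would be negative if $r_1<r_2$, and both would be positive if $\alpha_1r_1>\alpha_2r_2$. Hence $r_1\ge r_2$ and $\alpha_1r_1\le\alpha_2r_2$.

For the second monotonicity statement, put $Q_i=M+a_iI$, $q_i=z-Q_ib_i$, $\Delta=a_2-a_1$ and $n_i=\|b_i\|_{Q_1}$. From $q_j^\top b_i\le R(b_i)=q_i^\top b_i$ we get $b_i^\top Q_ib_i\le b_i^\top Q_jb_j$. Cauchy–Schwarz then yields

$$
n_1^2\le n_1n_2+\Delta r_1r_2,\qquad n_2^2+\Delta r_2^2\le n_1n_2 .
$$

Thus $\Delta r_2^2/n_2\le n_1-n_2\le\Delta r_1r_2/n_1$, and

$$
\frac{r_1}{r_2}\ge\frac{n_1}{n_2}\ge1+\frac{\Delta r_2^2}{n_2^2}\ge\frac{a_2+L}{a_1+L}.
$$

Since $\partial R(ab)=\partial R(b)$, the ridge optimality condition can be written as $ab(a)=\operatorname{prox}_R\{z-Mb(a)\}$. By (S2), $b(a)\to0$ as $a\to\infty$. Hence $\psi(a)\to d$, which gives both limits and (3).

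*Part (ii).* Part (i) shows that $\psi$ is continuous and nondecreasing. Suppose $\psi(a_1)=\psi(a_2)=\tau'$ with $a_1<a_2$. Then $b_1$ and $b_2$ both minimize $g+\tau'\|\cdot\|$. By the stronger form of (S1), they have the same direction and $M(b_1-b_2)=0$. Their norms differ, so $Mb_1=0$ and $z^\top b_1=0$. Now (S2) forces $b_1=0$, a contradiction.

*Parts (iii) and (iv).* Zero minimizes $\Phi$ exactly when $d\le\tau$. Comparing optimality conditions shows that the nonzero minimizers are exactly the vectors $b(a)$ with $\psi(a)=\tau$. By (i) and (ii), there is no root when $d\le\tau$ and exactly one when $d>\tau$.

Substituting $a^*$ in (3) and (S2) gives (4). Finally, by (i), the ratio $\psi(a)/\tau$ lies between $1$ and

$$
\frac{a(a^*+L)}{a^*(a+L)}=1+\frac L{a+L}\Big(\frac a{a^*}-1\Big).
$$

This proves (5). ∎

## S2 Proofs for the corrected block update

### S2.1 Proof of Lemma 2

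Put

$$
H=I-(1-\sigma)uu^\top,\quad\omega=a/a^*,\quad x=ab/\tau,\quad e=x-\omega u^*,\quad y=p-u^* .
$$

Write the inner residual as $\tau\rho$, where $\|\rho\|\le\sigma\eta/4$. Then $p=Hx+(1-\sigma)u-\rho$, so

$$
y-He=(\omega-1)Hu^*+(1-\sigma)(1-u^\top u^*)u-\rho .
$$

By (8), $\|u^*\|_H^2\le\sigma(1+\eta)$ and $1-u^\top u^*\le\sigma\eta/2$. Since $H^{-1}\preceq\sigma^{-1}I$,

$$
\|y-He\|_{H^{-1}}\le\eta\sqrt\sigma\,\big(\sqrt{1+\eta}+\tfrac12+\tfrac14\big)\le2\eta\sqrt\sigma .
$$

We have $-\tau p\in\partial g(b)$, $-\tau u^*\in\partial g(\hat b)$ and $b-\hat b=\tau e/a$. Strong monotonicity therefore gives $-y^\top e\ge(\mu/a)\|e\|^2$. Expanding $\|y-He\|_{H^{-1}}^2$, we obtain

$$
\|y\|_{H^{-1}}^2+\|e\|_H^2+\frac{2\mu}a\|e\|^2\le4\sigma\eta^2. \tag{S4}
$$

Let $e_\perp=e-(u^\top e)u$. Inequality (S4) gives

$$
\|y\|\le2\eta\sqrt\sigma,\qquad\|e_\perp\|\le2\eta\sqrt\sigma,\qquad\|e\|\le2\eta .
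$$

In particular, $p\ne0$ and $\|x\|\ge1-3\eta\ge29/32$.

For $v\ne0$ and $t>0$, the triangle inequality gives $\|v/\|v\|-u^*\|\le2\|v-tu^*\|/t$. Taking $v=p$ and $t=1$ proves the first bound in (9).

Next take $v=x$ and $t=\omega+u^\top e\ge1-3\eta$. Then $x-tu^*=(u^\top e)(u-u^*)+e_\perp$, so

$$
\big\|x/\|x\|-u^*\big\|\le\frac{4(1+\sqrt\eta)}{1-3\eta}\,\eta\sqrt\sigma\le6\eta\sqrt\sigma .
$$

Adding $\|y\|$ proves the second bound in (9).

If $\mu>0$, then (S4) gives $\|e\|\le\eta\sqrt{2\sigma a/\mu}$. The left side of (10) equals $|\omega/\|x\|-1|$, which is at most $\|e\|/\|x\|$. Since $32\sqrt2/29<8/5$, this proves (10). ∎

### S2.2 Proof of Theorem 2

Any vector returned in Steps 2–4 is an $\varepsilon$-update by (7). It remains to check Step 1 and to count the solves.

*Step 1.* We have $|\tilde d-d|\le\delta\le\varepsilon\tau/4$. If zero is returned, then $\mathcal R(0)\le\varepsilon\tau$. Otherwise $d-\tau\ge\tilde d-\delta-\tau\ge\varepsilon\tau/2$, and (4) shows that $a^*\in[a_{\rm L},a_{\rm U}]$. Moreover,

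$$
a_{\rm U}/a_{\rm L}\le\min\{2\kappa,\ LV/(2\varepsilon\tau^2)\}\le K/\varepsilon .
$$

*Step 2.* At each trial, $\|ab-\tau p\|\le\delta$ and $|a\|b\|-\psi(a)|\le\delta$. Monotonicity of $\partial g$ between $0$ and $\hat b$ shows that every element of $\partial g(0)$ has norm at least $\tau$. Hence $b\ne0$.

Let $\nu=|a\|b\|-\tau|$. The right side of (7) is at most $\delta+\nu$. If $b$ is not returned, then $\delta+\nu>\varepsilon\tau$, and so $\nu>3\delta$. Thus $a\|b\|-\tau$ and $\psi(a)-\tau$ have the same strict sign, and the bracket still contains $a^*$.

Each trial halves $\log(a_{\rm U}/a_{\rm L})$. Since $\log(1+\eta/4)\ge2^{-k-6}$, there are at most $k+7+\log\log(K/\varepsilon)$ trials.

At the last trial, $|a/a^*-1|\le\eta/4$. If $b$ is not returned, (5) gives

$$
\max\{\varepsilon\tau,\mathcal R(b)\}\le\delta+\nu\le2(\nu-\delta)\le2|\psi(a)-\tau|\le\tau\sigma\eta/2 .
$$

Lemma 1, applied to $b$ and $\hat b$, now gives (8). The same display shows that $\sigma\eta\ge2\varepsilon$.

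*Validity of the corrections.* We claim that (8) and $\sigma\eta\ge\varepsilon^2/4$ hold before every solve in Steps 3 and 4. The second inequality ensures that $\delta\le\tau\sigma\eta/4$. Since $\sigma$ and $\eta$ never increase, Lemma 2 then applies.

The claim holds at the end of Step 2. At that point $\sigma\ge\gamma$ and $\sigma>0$, so Step 3 is entered. If Step 3 ends without returning, it ends with $\sigma=4\gamma\eta$.

Suppose the claim holds before a solve that does not return. By (9), $16\sigma\eta^2>\varepsilon^2/4$. In both steps the updated values satisfy $\sigma^+\eta^+\ge16\sigma\eta^2$. Together with (9), this preserves the direction bound in (8) and the inequality $\sigma\eta\ge\varepsilon^2/4$.

Step 3 changes neither $a$ nor $\eta$. In Step 4, the current $a$ and the value used to define $\gamma$ are both within relative distance $1/32$ of $a^*$. Hence $\gamma a/\mu\le33/31$. With $\sigma=4\gamma\eta$, the right side of (10) is at most $4\eta^{3/2}=\eta^+$. This proves the claim.

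*Length of Step 3.* Let $\sigma_0\le1$ be the initial value of $\sigma$. Since $16\eta=2^{-k}$, a $(k+1)$th solve would use $\sigma=2^{-k^2}\sigma_0\le2^{-\ell}\sigma_0$. There are two cases.

- If $2^\ell=\varepsilon^{-2}$, then $\sigma\le\varepsilon^2$, and the solve returns by (9).
- If $2^\ell=4\kappa$, then $\sigma_0=\kappa\gamma$ gives $\sigma\le\gamma/4$. Hence $16\eta\sigma\le4\gamma\eta$, and the loop ends.

So Step 3 uses at most $k+1$ solves.

*Length of Step 4.* The update satisfies $16\eta^+=(16\eta)^{3/2}$. The $(j+1)$th solve therefore has $16\eta\le2^{-(3/2)^j}$. By (9), it returns once $(3/2)^j\ge\log(1/\varepsilon)$. So Step 4 uses at most $2+2\log\log(1/\varepsilon)$ solves.

The total is at most $2k+11+3\log\log(K/\varepsilon)$. Since $k\le\sqrt\ell+1$, this proves (11). ∎

### S2.3 Proofs of the corollaries

*Corollary 1.* Put $a^*=\tau/\|\hat b\|$, so that $\psi(a^*)=\tau$. Inequality (S3) holds for any convex $g$ with $\mu=0$. It shows that $\psi$ is nondecreasing and $\psi(a)/a$ is nonincreasing. Hence $|\psi(a)-\tau|\le\tau|a/a^*-1|$, which replaces (5).

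The proofs of Lemma 1 and (9) use only monotonicity of $\partial g$. The analysis of Steps 2 and 3 therefore applies, and gives at most $(k+7+\log\log\Lambda)+(k+1)$ solves. ∎

*Corollary 2.* Put $W=m\{B+\log(2m)\}$. Suppose $\hat b\ne0$, with support $J$ and sign vector $s_J$. Define

$$
D(a)=\det(M_{JJ}+aI),\qquad P(a)=\operatorname{adj}(M_{JJ}+aI)(z_J-\lambda_1s_J),
$$

$$
G(a)=a^2\|P(a)\|^2-\tau^2D(a)^2 .
$$

Then $\hat b_J=P(a^*)/D(a^*)$, $G(a^*)=0$ and $G(0)\ne0$. The polynomials $D$, $P_i$ and $G$ have integer coefficients and degree at most $2m$. Their lengths, meaning the sums of the absolute values of their coefficients, are at most $2^{O(W)}$.

Liouville's inequality (Waldschmidt, 2000, Section 3.5) implies the following. If $F$ and $G$ are nonzero integer polynomials with $G(\alpha)=0\ne F(\alpha)$, then

$$
|F(\alpha)|\ge\operatorname{length}(F)^{-\deg G}\operatorname{length}(G)^{-\deg F}.
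$$

Also $a^*\le\operatorname{length}(G)$, so $D(a^*)\le2^{O(mW)}$. Every nonzero coordinate of $\hat b$ therefore has absolute value at least $t=2^{-CmW}$, for an absolute constant $C$.

Since $\det M\ge1$, we have $\mu\ge2^{-W}$ and $\kappa\le2^{2W}$. Whether or not $\hat b$ is zero, an $\varepsilon$-update lies within $\varepsilon\tau/\mu$ of $\hat b$. This is less than $t/2$ for $\varepsilon=2^{-C'mW}$ with a suitable absolute constant $C'$. Thresholding the update at $t/2$ then gives the support and signs, and (11) gives the count. ∎

## S3 Proof of Theorem 3

Throughout this section $\tau=1$. For a unit vector $u\in\mathbb R^2$, let $u_\perp$ be its rotation by $\pi/2$. Primes denote quantities attached to a child of the node under discussion.

### S3.1 Trees of penalties

Fix $M\succ0$ and $z$. Consider a rooted tree of depth $T\ge1$ in which every internal node has $D$ children. Attach to each node $\nu$ a set $C_\nu\subseteq\mathbb R^m$ and a finite, polyhedral, convex, positively homogeneous function $f_\nu$. Assume that $f_\nu(b)\ge-z^\top b$ at the root.

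Let $h_\nu$ be the maximum of the functions on the path from the root to $\nu$. Then $R_\nu(b)=h_\nu(b)+z^\top b$ is a finite polyhedral penalty satisfying Assumption 1. For this penalty,

$$
d\,\|b\|\ge-h_\nu(b)\qquad\text{for all }b, \tag{S5}
$$

because $-h_\nu(b)\le(z-q)^\top b$ for every $q\in\partial R_\nu(0)$.

We say that $(Q,\zeta)$ *meets* $\nu$ if $\zeta-z-Qb\in\partial f_\nu(0)$ for some $b\in C_\nu$.

**Lemma S1.** *Suppose that the following conditions hold.*

(a) *For each child $\nu'$ of $\nu$, $C_{\nu'}\subseteq\{b:f_{\nu'}(b)>f_\nu(b)\}\subseteq C_\nu$.*

(b) *No permitted pair $(Q,\zeta)$ meets all the children of a node.*

(c) *No vector is an $\varepsilon$-update for more than half of the leaves with a common parent.*

*Then a method that succeeds with probability at least $2/3$ on every leaf needs a budget of at least $T/(3D)$ inner problems.*

*Proof.* By (a), at any point of $C_\nu$ the functions increase strictly along the path to $\nu$. Hence

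$$
h_\nu=f_\nu\quad\text{in a neighbourhood of each point of }C_\nu. \tag{S6}
$$

Suppose $(Q,\zeta)$ does not meet $\nu$, and let $b$ solve (2) for $R_\nu$. If $b\in C_\nu$, then (S6) gives $\zeta-z-Qb\in\partial f_\nu(b)\subseteq\partial f_\nu(0)$, which is excluded. So $b\notin C_\nu$.

By (a), every leaf below $\nu$ then has a penalty that is at least $R_\nu$ everywhere and equals $R_\nu$ at $b$. All these leaves therefore give the same answer $b$.

Now fix the random seed of the method and choose the leaf uniformly at random. We reveal its path gradually, starting with the root. At each inner problem, reveal further nodes until a newly revealed node is not met or the leaf is reached. The answer is determined by the revealed nodes, and the unrevealed edges remain independent and uniform.

By (b), each newly revealed node is not met with conditional probability at least $1/D$. One inner problem thus reveals at most $D$ nodes in expectation. After $N$ inner problems, the leaf has been revealed with probability at most $DN/T$.

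If the leaf has not been revealed, the last edge is still uniform given the output and the parent of the leaf. By (c), the conditional probability of success is then at most $1/2$. The overall probability of success is at most $1/2+DN/(2T)$, which proves the lemma. ∎

**Lemma S2.** *Let $s$ be a linear function and $S$ a nonnegative function, with $C_\nu=\{S<s\}$. Suppose that*

$$
f_{\nu'}-f_\nu=\theta^2(\chi s-S+E),\qquad\theta>0,\quad\tfrac14\le\chi\le\tfrac34,\quad|E|\le(S+|s|)/8 .
$$

*Suppose also that $s>0$ and $S\le s/10$ on $C_{\nu'}$. Then (a) holds for this pair of nodes.*

*Proof.* If $f_{\nu'}>f_\nu$, then $7S/8<\chi s+|s|/8$. This forces $s>0$ and $S<s$. On $C_{\nu'}$, the difference is at least $\theta^2s(1/4-1/10-11/80)>0$. ∎

### S3.2 The square-root bound

Put

$$
c=1/50,\qquad\eta_j=(c/4)^j,\qquad\theta_0=c,\qquad\theta_{j+1}=c^4\eta_j\theta_j .
$$

Then $\theta_j\le c\eta_j$ and $\log(1/\theta_T)=O(T^2)$. Set $\beta=\theta_T^2$ and

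$$
M=\operatorname{diag}(\beta,\beta,\beta^{-2}),\qquad z=(1,0,1/\beta)^\top .
$$

Write $b=(x,\beta s)$ with $x\in\mathbb R^2$ and $s\in\mathbb R$.

A node at depth $j$ carries a unit vector $u\in\mathbb R^2$ and two numbers $r,v$. With $\eta=\eta_j$ and $\theta=\theta_j$, define

$$
P=u^\top x,\qquad X=(P-rs)/\eta,\qquad Y=u_\perp^\top x/\theta,\qquad S=|X|+|Y|,
$$

$$
f=-P-vs+\theta^2S,\qquad C=\{S<s\}.
$$

The root has $u=(1,0)^\top$ and $r=v=1$, so $f(b)\ge-z^\top b$ there.

Each internal node has eight children. For a child, $u'$ is the rotation of $u$ by an angle $\phi$, and

$$
r'=r\pm c\eta,\qquad v'=v-\chi\theta^2,\qquad(\phi,\chi)\in\{(0,\tfrac12),\ (0,\tfrac14),\ (c\theta,\tfrac14),\ (-c\theta,\tfrac14)\}.
$$

All nodes have $r\in[1/2,3/2]$ and $v\in[3/4,1]$.

*Condition (a).* Let $W=S+|s|$, so that $|P|\le2W$. We have $P'=P\cos\phi+\theta Y\sin\phi$ and $\theta'Y'=-P\sin\phi+\theta Y\cos\phi$. Hence

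$$
|P'-P|\le2c\theta^2W,\qquad|P'-r's|\le2\eta W,\qquad|\theta'Y'|\le2\theta W .
$$

It follows that

$$
\theta'^2S'\le(8\theta'^2/c+2\theta\theta')W\le3\theta\theta'W. \tag{S7}
$$

Thus $f'-f$ has the form required by Lemma S2, with $|E|\le(2c+3c^4)W\le W/8$.

On $C'$ we have $s>0$, $|P'-r's|\le c\eta s/4$, $|P'|\le2s$ and $|Y'|\le s$. Rotating back gives

$$
|P-P'|\le2c^2\theta^2s\le c\eta s/4,\qquad|\theta Y|\le(2c\theta+\theta')s .
$$

For the child with $r'=r\pm c\eta$, we conclude that

$$
|X\mp cs|\le cs/2,\qquad|Y|\le3cs\qquad\text{on }C'. \tag{S8}
$$

Hence $S\le s/10$ on $C'$, and Lemma S2 applies.

*Condition (b).* Suppose $(Q,\zeta)$ meets all eight children. The functions $P,Y,s$ form a basis of the linear forms on $\mathbb R^3$. For $b\in\mathbb R^3$, let $l_b$ be the linear form given by the inner product with $\zeta-z-Qb$. Let $\pi(b)$ be the coefficient vector of $\theta^{-2}(l_b+P+vs)$ in this basis. The map $\pi$ is affine.

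Suppose $b\in C'$ witnesses that a child is met. Then $l_b=-P'-v's+\Delta$ for a linear form $\Delta$ with $|\Delta|\le\theta'^2S'$ everywhere. Since $W\le(3/\eta)(|P|+|Y|+|s|)$, (S7) bounds each coefficient of $\theta^{-2}\Delta$ by $9\theta'/(\eta\theta)=9c^4$. So $\pi(b)$ is within $9c^4$, in the maximum norm, of

$$
\big((1-\cos\phi)/\theta^2,\ -\sin\phi/\theta,\ \chi\big).
$$

The four choices of $(\phi,\chi)$ give the four points

$$
(0,0,\tfrac12),\quad(0,0,\tfrac14),\quad(A,-B,\tfrac14),\quad(A,B,\tfrac14),\qquad A\ge c^2/3,\quad B\ge c/2. \tag{S9}
$$

Each choice of $(\phi,\chi)$ is shared by two children. By (S8), $X$ has opposite signs at their witnesses, so some convex combination of the two witnesses has $X=0$. This produces four points in the plane $X=0$ whose images under $\pi$ are within $9c^4$ of the points (S9).

These images are coplanar. Choose a normal vector $\alpha$ to a plane containing them, with $\|\alpha\|_1=1$. The inner products of $\alpha$ with the points (S9) then differ from one another by at most $18c^4$. Therefore

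$$
|\alpha_3|/4\le18c^4,\qquad2B|\alpha_2|\le18c^4,\qquad A|\alpha_1|\le18c^4 .
$$

This gives $1\le72c^4+18c^3+54c^2$, which is false.

*Condition (c).* Let $\varepsilon\le\beta$, and consider a leaf $(u,r,v)$. At the point $x=0$, $s=1$, the function of every node is at most $-3/4+3c^2/2\le-1/2$. By (S5), $d\ge1/(2\beta)$, so zero is not an $\varepsilon$-update.

The point $b_0=v(ru,\beta)$ has $S=0$ and $s=v$. By (S6), $-(u,v/\beta)\in\partial h(b_0)$. We also have $Mb_0=(\beta vru,\ v/\beta)$, and the direction of $b_0$ is within $\beta/r\le2\beta$ of $(u,0)$. Hence $\mathcal R(b_0)\le4\beta$.

By Lemma 1, every $\varepsilon$-update has direction within $\sqrt{10\beta}+2\beta\le4\theta_T$ of $(u,0)$. Distinct vectors $u$ of sibling leaves are at least $c\theta_{T-1}/2>8\theta_T$ apart. At most four of the eight siblings share the same $u$, so (c) holds.

The condition number of $M$ is $\theta_T^{-6}$. Lemma S1 now gives

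$$
N(\kappa,\varepsilon)\ge T/24\qquad\text{whenever}\quad\min\{\kappa,1/\varepsilon\}\ge\theta_T^{-6}, \tag{S10}
$$

where $\theta_T^{-6}=2^{O(T^2)}$.

### S3.3 The bounds for condition number two

Let $M=\operatorname{diag}(1,2)$. In this subsection $c$ is a sufficiently small absolute constant. The constants implicit in $O(\cdot)$ do not depend on $c$, the node or $(Q,\zeta)$.

Put $\theta_0=c^5$. For general inner problems take $\theta_{j+1}=\theta_j^7$. For the ridge class take $\theta_{j+1}=c^2\theta_j$. In both cases $\theta_{j+1}\le c^2\theta_j$.

A node at depth $j$ carries two numbers $\phi,\lambda$. With $\theta=\theta_j$, define

$$
u=(\cos\phi,\sin\phi)^\top,\qquad r=\lambda/\|u\|_M,\qquad w=u+rMu,
$$

$$
s=u^\top b,\qquad S=|u_\perp^\top b|/\theta,\qquad f=-w^\top b+\theta^2S,\qquad C=\{S<s\}.
$$

The root has $(\phi,\lambda)=(\pi/4,1)$, and $z$ is its vector $w$. Each internal node has ten children, given by

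$$
\phi'=\phi+ic\theta\quad(i=-2,\dots,2),\qquad\lambda'=\lambda-\chi_0\theta^2\quad(\chi_0=\tfrac14,\tfrac12).
$$

All nodes have $\phi\in[\pi/6,\pi/3]$ and $\lambda\in[3/4,1]$.

*Condition (a).* The vector $w$ is the gradient at $u$ of the positively homogeneous function $\|b\|+\lambda\|b\|_M$. Hence $u^\top(\partial w/\partial\phi)=0$ and $u^\top(\partial w/\partial\lambda)=\|u\|_M$. Taylor's formula gives

$$
(w-w')^\top u=\chi_0\|u\|_M\theta^2+O(c^2\theta^2),\qquad(w-w')^\top u_\perp=O(c\theta).
$$

Also $\theta'^2S'\le\theta'\theta(S+|s|)$. Thus $f'-f$ has the form required by Lemma S2, with $\chi=\chi_0\|u\|_M\in[1/4,3/4]$ and $|E|=O(c)(S+|s|)$.

A point of $C'$ makes an angle at most $\theta'$ with $u'$, and so at most $3c\theta$ with $u$. Hence $s>0$ and $S=O(c)s$ on $C'$. Lemma S2 applies.

*Condition (b) for general inner problems.* Suppose $(Q,\zeta)$ meets all ten children. Put $A=Q^{-1}$, $y=A(\zeta-z)$ and $\Xi=\|A\|+\|y\|>0$, where $\|A\|$ is the operator norm.

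We have $\partial f'(0)=\{-w'+tu'_\perp:|t|\le\theta'\}$. Each child therefore has a witness

$$
b=A(w'-tu'_\perp)+y,\qquad|t|\le\theta',\qquad|(u'_\perp)^\top b|\le\theta'\|b\|=O(\theta'\Xi).
$$

Regarding $u$ as a function of its angle, define

$$
F_0(\phi)=u_\perp^\top(Au+y),\qquad F_1(\phi)=u_\perp^\top AMu .
$$

Then $F_0(\phi')+r'F_1(\phi')=O(\theta'\Xi)$ for every child. At each of the five angles, the two values of $r'$ differ by at least $\theta^2/6$. So $F_0$ and $F_1$ are both $O(\theta'\Xi/\theta^2)$ at these angles.

Both functions are trigonometric polynomials of degree at most two. Lagrange interpolation at five angles with spacing $c\theta$ gives

$$
\sup_\phi\{|F_0(\phi)|+|F_1(\phi)|\}=O\Big(\frac{\theta'\Xi}{c^4\theta^6}\Big)=O(c\,\Xi). \tag{S11}
$$

The linear map $(A,y)\mapsto(F_0,F_1)$ is injective. Indeed, if $F_1\equiv0$, then every vector is an eigenvector of $AM$, so $A=\alpha M^{-1}$ for some $\alpha$. In that case $F_0=-(\alpha/4)\sin2\phi+y^\top u_\perp$, which vanishes identically only if $\alpha=0$ and $y=0$.

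The left side of (S11) is therefore a fixed norm on the finite-dimensional space of pairs $(A,y)$. It is at least a positive absolute constant times $\Xi$, which contradicts (S11) for small $c$.

*Condition (b) for the ridge class.* Let $\zeta=z$ and $Q=\alpha_0I+\alpha_1M$. A witness for a child satisfies $Qb=w'+O(\theta')$, and its direction is within $\theta'$ of $u'$. The condition number of $Q$ is at most two, so $\|Q\|\|b\|=O(1)$. Hence

$$
(\alpha_0\|b\|-1)u'+(\alpha_1\|b\|-r')Mu'=O(\theta').
$$

The determinant of $(u',Mu')$ is $\sin\phi'\cos\phi'\ge\sqrt3/4$. Both coefficients are therefore $O(\theta')$. It follows that $\alpha_0>0$ and

$$
r'=\alpha_1/\alpha_0+O(c^2\theta)
$$

for every child that is met.

However, $r'=\lambda'(1+\sin^2\phi')^{-1/2}$. For two children with the same $\lambda'$ and adjacent angles, these values differ by at least a positive absolute constant times $c\theta$. For small $c$, the two children cannot both be met.

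*Condition (c).* Let $\varepsilon\le\theta_T^2$, and consider a leaf. By (S5) and (S6), $d\ge w^\top u\ge7/4$, so zero is not an $\varepsilon$-update.

By (S6), $-w\in\partial h(ru)$, and hence $\mathcal R(ru)=0$. Lemma 1 places the direction of any $\varepsilon$-update within $\sqrt2\,\theta_T$ of $u$. Siblings with different angles have directions at least $c\theta_{T-1}/2>2\sqrt2\,\theta_T$ apart. Thus a vector is an $\varepsilon$-update for at most two of the ten siblings.

*Conclusion.* By Lemma S1, at least $T/30$ inner problems are needed whenever $\kappa\ge2$ and $\varepsilon\le\theta_T^2$.

For the ridge class, $\log(1/\theta_T)=(5+2T)\log(1/c)$. This gives the second bound of Theorem 3.

For general inner problems, $\log(1/\theta_T)=5\cdot7^T\log(1/c)$. This gives $N(\kappa,\varepsilon)\ge c_1\log\log(1/\varepsilon)-C_1$ with absolute constants $c_1,C_1>0$. Averaging this inequality with the square-root bound from (S10) gives the first bound of Theorem 3. ∎
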